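\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Best-Arm Identification with Offline Data,\\
Optimal up to $O(\log\log(1/\delta))$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logged samples can shorten a sequential experiment. For best-arm identification with
confidence $1-\delta$, the saving is known to first order in $L=\log(1/\delta)$, under
conditions on the size of the log. For arms in an exponential family, we determine the least
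expected number of online samples up to an additive $O(\log L)$. The result is uniform over
all amounts of offline data and all adaptive policies that may have collected it. We prove a
new lower bound and match it with a top-two algorithm that costs $O(K)$ per sample. The order
$\log L$ cannot be improved in general. Without offline data, the algorithm attains the
optimal leading constant with remainder $O(\log L)$, in place of the known
$\tilde O(\sqrt L)$.
\end{abstract}

\section{Introduction}

An experimenter who must choose the best of $K$ treatments rarely starts from nothing. Earlier
trials have left a log, possibly collected adaptively and spread unevenly over the treatments.
Logged samples are free and new ones are costly. How many new samples are needed to name the
best treatment with error probability at most $\delta$?

Agrawal, Juneja, Shanmugam and Suggala \cite{AJSS} posed this offline-online (o-o) version of
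best-arm identification (BAI) in multi-armed bandits (MAB). They bounded the online cost from
below by a convex program. Their main result \cite[Theorem 3.3]{AJSS} shows that a batched
track-and-stop algorithm matches this program up to a factor $1+o(1)$ in the \emph{total}
number of samples, offline and online together. The error term therefore grows with the size
$\tau_1$ of the log. Their theorem also has two conditions. The log must make up at least a
fixed fraction of all samples, and $\tau_1/L$, where $L=\log(1/\delta)$, must avoid windows
around $K-1$ values at which the log is barely enough to dismiss an arm.

We remove both conditions and, with a different algorithm, find the optimal \emph{online} cost
up to $C\log L$ samples. The constant $C$ depends on the bandit instance but not on the log.

\medskip\noindent{\bf Contributions:}
Let $\OPT_\delta$ be the least expected online cost at an instance $\mu$ among all
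$\delta$-correct algorithms, including those tuned to $\mu$ and to the offline policy. We
define a quantity $\Lambda_\delta$ through first-passage times of log-likelihood ratios and
prove $\OPT_\delta\ge\Lambda_\delta-C\log L$ (Theorem~\ref{thm:lb}). We then give an algorithm
that knows neither $\mu$ nor the offline policy and costs at most $\Lambda_\delta+C\log L$
(Theorem~\ref{thm:main}). Hence its stopping time satisfies
\[
\E[\tau_\delta]\le \OPT_\delta+C\log\log(1/\delta)
\qquad\text{for every $\tau_1$ and every offline policy.}
\]
No algorithm achieves $o(\log\log(1/\delta))$ here on all instances (Theorem~\ref{thm:sharp}).

We also compare $\Lambda_\delta$ with the convex program (Theorem~\ref{thm:eval}). The value of
the program, averaged over the offline counts, is always accurate to $O(\sqrt L)$. When the
counts are proportional to $L$ there is a dichotomy. If the program has a unique dual solution,
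it is accurate to $O(\log L)$. Otherwise every algorithm pays an extra term of order $\sqrt L$,
whose coefficient we compute.

\medskip\noindent{\bf Related work:}

\noindent\textit{Purely-online learning.}
Garivier and Kaufmann \cite{GK}, following Chernoff \cite{Chernoff}, identified the leading
constant of the sample complexity. Degenne, Koolen and M\'enard \cite{DKM} attained it with
remainder $\tilde O(\sqrt L)$, and Poiani, Bernasconi and Celli \cite{PBC} gave finite-$\delta$
bounds for track-and-stop. For general $K$ we know of no earlier bound with the exact leading
constant and a remainder below $\sqrt L$. Our sampling rule modifies the anchored top-two rule
of Bandyopadhyay, Juneja and Agrawal \cite{BJA}; see also Chen and Ryzhov \cite{CR}. The
analysis in \cite{BJA} gives an almost sure bound with remainder $O(L^{1-3\alpha/8})$, where
$\alpha\in(0,1)$ is an exploration parameter. Recording which comparisons are already settled
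is a device of Tirinzoni and Degenne \cite{TD}.

\noindent\textit{Sequential analysis.}
Keener \cite{Keener} and Lalley and Lorden \cite{LL} studied second-order efficiency in
sequential design through the control of log-likelihood random walks. Our lower bound is in that
spirit. Pollak \cite{Pollak} found a price of order $\log L$ for not knowing the alternative in
a one-sided test. To compare policies path by path we add a mean-zero martingale penalty, an
idea from duality in optimal stopping and control \cite{Rogers,BSS}.

\noindent\textit{Offline+online learning.}
Yang, Tan and Cheung \cite{YTC} treat possibly biased logs. The closest second-order result is
that of Wang, Zhou, Li, Lou and Li \cite{WZLLL}, on policy identification in tabular Markov
decision processes with an i.i.d.\ log. They consider the window in which the log alone is
nearly sufficient, so that the online cost is $O(\sqrt L)$, and they find this cost up to
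$o(\sqrt L)$. Their coefficient, like ours, is a Gaussian expectation of a maximum over dual
variables, and they too apply a change of measure on a fixed net of alternatives. They
attribute an analysis of noise at this boundary, and of top-two sampling for o-o BAI, to
Bandyopadhyay (2025), a work we know only from their description. We therefore claim neither
the $\sqrt L$ phenomenon nor the use of top-two sampling with a log. Our contribution is the
precision $O(\log L)$ and its validity in all regimes at once.

\section{Problem setting and lower bound}\label{sec:setup}

\noindent{\bf Distributional assumption:}
Rewards come from a known regular single-parameter exponential family (SPEF), whose means form
an open interval $\cS$. The member with mean $x$ has density $f_x$, natural parameter
$\theta(x)$ and variance $v(x)$. We write $\KL(u,x)$ for the Kullback--Leibler divergence
between the members with means $u$ and $x$. It is extended by continuity when an empirical mean
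$u$ is an endpoint of $\cS$.

\medskip\noindent{\bf MAB setup and objective:}
Fix $K\ge2$ and $\mu\in\cS^K$ with $\mu_1>\mu_a$ for all $a\ne1$. An offline policy, which may
be adaptive and randomized, draws $\tau_1\ge0$ samples from $\mu$, of which $N^o_a$ come from
arm $a$. The policy and $\tau_1$ may depend on $\delta$. The learner sees this log and then
samples online. Let $N_a(t)$ count the pulls of arm $a$ among the first $t$ online samples.

An algorithm is \emph{$\delta$-correct} if, on every instance with a unique best arm, it stops
almost surely and errs with probability at most $\delta$. As in \cite{AJSS}, probabilities are
over the offline and online phases jointly. For the given $\mu$ and offline policy,
$\OPT_\delta$ is the infimum of the expected number of online samples over all
$\delta$-correct algorithms.

\medskip\noindent{\bf Conventions:}
Throughout, $\delta\le1/20$ and
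\[
L=\log(1/\delta),\qquad h=\log L,\qquad \bar n=\lceil\log^2(K/\delta)\rceil,\qquad
n_a=\min(N^o_a,\bar n).
\]
Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the family and on
$\mu$ unless we say otherwise. They may change from line to line. ``Large $L$'' means that $L$
exceeds such a constant. The \emph{retained} samples $X_{a,1},X_{a,2},\dots$ of arm $a$ are its
first $n_a$ offline samples followed by its online samples. Our algorithm uses only these.
Competing algorithms may use the whole log.

\subsection{Lower bound}

For counts $m\in(0,\infty)^K$, means $\nu$ and $a\ne1$, let
$x_a(m,\nu)=(m_1\nu_1+m_a\nu_a)/(m_1+m_a)$ and
\begin{equation}\label{eq:SR}
S_a(m,\nu)=m_1\KL(\nu_1,x_a)+m_a\KL(\nu_a,x_a),\qquad
R_a(m,\nu)=\frac{\KL(\nu_1,x_a)}{\KL(\nu_a,x_a)} .
\end{equation}
The point $x_a$ minimizes $m_1\KL(\nu_1,x)+m_a\KL(\nu_a,x)$ over $x$. We put $S_a=0$ if
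$m_1m_a=0$, and omit $\nu$ when $\nu=\mu$. The convex program of \cite{AJSS}, for an offline
vector $n$, is
\begin{equation}\tag{{\bf P1}}
T^*(n)=\min\Big\{\sum\nolimits_b(m_b-n_b):\ m\ge n,\ S_a(m)\ge L\ \text{ for all }a\ne1\Big\}.
\end{equation}
Their lower bound is $T^*(\E N^o)$ with level $L-\log2.4$ in place of $L$, which changes the
value by $O(1)$. We use the following fact \cite[Theorem 2.2]{AJSS}. The program has a unique
solution $m^*$. Put
\[
N^*=m^*-n,\quad x_a^*=x_a(m^*),\quad p_a=\KL(\mu_1,x^*_a),\quad q_a=\KL(\mu_a,x_a^*),\quad
r_a=p_a/q_a,
\]
and let $A_1=\{a\ne1:N^*_a>0\}$ and $A=\{a\ne1:S_a(m^*)=L\}$. Then
\begin{equation}\label{eq:kkt}
A_1\subseteq A,\qquad \sum_{a\in A_1}r_a\le1,\qquad
\sum_{a\in A}r_a\ge1\ \text{ if }N_1^*>0 .
\end{equation}
We take these quantities at the realized vector $n$, so they are functions of the log. We also
write $\alpha_a=\theta(\mu_1)-\theta(x_a^*)$ and $\gamma_a=\theta(x_a^*)-\theta(\mu_a)$.

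The program measures evidence by its expectation. Our bound uses the realized evidence
\[
U_b(k,x)=\sum_{j\le k}\log\frac{f_{\mu_b}(X_{b,j})}{f_x(X_{b,j})}.
\]
For an integer $u\ge0$, the \emph{deficit} of arm $a\ne1$ after $u$ online pulls of arm $1$ is
\[
D_a(u)=L-U_1(n_1+u,x^*_a)-U_a(n_a,x^*_a).
\]
Define
\[
\sigma_a=\min\{u:D_a(u)\le0\},\qquad B(u)=\{a\ne1:\sigma_a>u\},\qquad
\sigma=\min\Big\{u:\sum\nolimits_{a\in B(u)}r_a\le1\Big\},
\]
and
\begin{equation}\label{eq:Lambda}
Y=\sigma+\sum_{a\in B(\sigma)}\frac{D_a(\sigma)}{q_a},\qquad \Lambda_\delta=\E[Y].
\end{equation}

\begin{theorem}\label{thm:lb}
For every $\delta\le1/20$, every $\tau_1$ and every offline policy,
$\OPT_\delta\ge\Lambda_\delta-C\log L$.
\end{theorem}

The proof is in Appendix~\ref{app:lb}. A change of measure shows that a correct algorithm must
clear every deficit up to $O(\log L)$. A martingale penalty then bounds the cost of doing so.

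\subsection{Properties of the lower bound}

\textit{Intuitive picture:}
On average, a pull of arm $a$ adds evidence $q_a$ against $a$. A pull of arm $1$ adds evidence
$p_a$ against every $a$ at once, so it saves $\sum_{a\in B(u)}r_a$ pulls elsewhere. It pays to
pull arm $1$ while this sum exceeds one, and then to clear the remaining deficits one by one.
The cost of this plan is $Y$.

To evaluate $\Lambda_\delta$, fix $y\in[0,\infty)^K$ and consider {\bf P1} with offline vector
$y$ and level $1$ in place of $L$. Call its value $t^*(y)$ and its solution $m^y$, and mark the
associated quantities with a superscript $y$. Its set of dual solutions, $\cD(y)$, consists of
the vectors $(\lambda_a)_{a\ne1}$ such that
\[
\lambda_a=1/q^y_a\ \text{ on }A^y_1,\qquad 0\le\lambda_a\le1/q^y_a\ \text{ on }A^y,\qquad
\lambda_a=0\ \text{ off }A^y,\qquad \sum\nolimits_ap^y_a\lambda_a\le1,
\]
with equality in the last condition if $m^y_1>y_1$. Call $y$ \emph{critical} if $\cD(y)$ has
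more than one point. With independent standard normal $g_1,\dots,g_K$, put
\[
\xi_a=\alpha^y_a\sqrt{m^y_1v(\mu_1)}\,g_1-\gamma^y_a\sqrt{y_av(\mu_a)}\,g_a,\qquad
\kappa(y)=\E\max_{\lambda\in\cD(y)}\langle\lambda,\xi\rangle .
\]

\begin{theorem}\label{thm:eval}
\textup{(a)} For every offline policy, $|\Lambda_\delta-\E[T^*(N^o)]|\le C\sqrt L$.

\textup{(b)} Suppose $N^o_a=\lfloor y_aL\rfloor$ for all $a$. If $y$ is not critical, then
$\Lambda_\delta=t^*(y)L+O(\log L)$, with a constant that may depend on $y$. If $y$ is critical,
then $\kappa(y)>0$ and
\[
\Lambda_\delta=t^*(y)L+\kappa(y)\sqrt L+o(\sqrt L)\qquad(\delta\to0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:eval}. The position of the expectation in (a) matters. Let
$K=2$, and let a fair coin decide which arm receives all of $\tau_1\ge CL$ offline samples.
Then $T^*(\E N^o)=0$, while $T^*(N^o)\ge cL$ always.

For an example of (b), take three unit-variance Gaussian arms with
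$\mu_2=\mu_3=\mu_1-\Delta$ and $y=(0,4,4)/\Delta^2$. Then $m^y=(4,4,4)/\Delta^2$,
$\xi_a=g_1-g_a$, and $\cD(y)=\{\lambda\ge0:\lambda_2+\lambda_3=8/\Delta^2\}$. Hence
\[
\Lambda_\delta=\frac{4}{\Delta^2}L+\frac{8}{\sqrt\pi\,\Delta^2}\sqrt L+o(\sqrt L).
\]
So a $\sqrt L$ term can occur even when the log is far from sufficient.

\section{The algorithm}\label{sec:alg}

At time $t$, that is, after $t$ online samples, the retained counts are $m(t)=n+N(t)$. Let
$\hat\mu(t)$ be the empirical means of the retained samples. For an empirical best arm $i$ and
$a\ne i$, let $Z_{i,a}(t)$ and $\hat R_{i,a}(t)$ be the two quantities in \eqref{eq:SR} at
$(m(t),\hat\mu(t))$, with $i$ in the role of arm $1$. If the two means are equal, set them to
$0$ and $1$ respectively. Let
\[
w_t=2\max(t,\bar n),\qquad \beta(w)=\log(K/\delta)+4\log w .
\]

\noindent{\bf Stopping rule:}
Each arm $i$ has a list $\cC_i$ of rivals that it has not yet beaten. A rival leaves the list
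for good when the likelihood ratio statistic $Z_{i,a}$ reaches the threshold. The algorithm
stops when the list of the empirical best arm is empty.

\medskip\noindent{\bf Sampling rule:}
As in \cite{BJA}, a sum of ratios $\hat R_{i,a}$ decides between the empirical best arm and its
closest rival. Here the sum runs over $\cC_i$ only, just as the definition of $\sigma$ uses
only $B(u)$. An arm with abundant offline data has a large ratio, and it must stop attracting
pulls to the leader once it is beaten.

\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm 1.} Set $\cC_i=[K]\setminus\{i\}$ for each $i$. For $t=0,1,2,\dots$:
\begin{enumerate}
\item If some arm has $m_a(t)<w_t^{1/4}$, pull it and skip steps 2 and 3. Call such a round
\emph{forced}.
\item Let $i$ maximize $\hat\mu_i(t)$. Delete from $\cC_i$ every $a$ with
$Z_{i,a}(t)\ge\beta(w_t)$. If $\cC_i$ is empty, stop with $\tau_\delta=t$ and answer $i$.
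\item If $\sum_{a\in\cC_i}\hat R_{i,a}(t)>1$, pull $i$. Otherwise pull an arm $a\in\cC_i$ with
the least $Z_{i,a}(t)$.
\end{enumerate}
\end{minipage}}

\medskip\noindent{\bf Computational cost:}
A round takes $O(K)$ evaluations of $\KL$. No optimization problem is solved.

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:correct}
For every offline policy, Algorithm 1 is $\delta$-correct and $\E[\tau_\delta^2]\le CL^8$.
\end{theorem}

This is proved in Appendix~\ref{app:correct}. The next theorem is our main result.

\begin{theorem}\label{thm:main}
For every $\mu\in\cS^K$ with a unique best arm there is a constant $C$ such that, for every
$\delta\le1/20$, every $\tau_1$ and every offline policy, Algorithm 1 satisfies
\[
\E[\tau_\delta]\le\Lambda_\delta+C\log\log\frac1\delta
\qquad\text{and}\qquad
\E[\tau_\delta]\le\OPT_\delta+C\log\log\frac1\delta .
\]
\end{theorem}

Appendix~\ref{app:rule} shows that the algorithm stops near $m^*$, with only $O(\log L)$ excess
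evidence against any rival it has pulled. Appendix~\ref{app:main} deduces that the pathwise
inequality behind Theorem~\ref{thm:lb} is nearly an equality for this algorithm.

\begin{corollary}\label{cor}
Theorem~\ref{thm:eval} remains true with $\OPT_\delta$ or $\E[\tau_\delta]$ in place of
$\Lambda_\delta$. In particular, without offline data,
\[
\E[\tau_\delta]\le t^*(0)\log\frac1\delta+C\log\log\frac1\delta,
\]
where $t^*(0)$ is the characteristic time of \cite{GK}.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:lb}, \ref{thm:correct} and \ref{thm:main}, the three quantities differ by
$O(\log L)$. For $y=0$ every $a\ne1$ lies in $A_1^y$, so $y$ is not critical.
\end{proof}

The order of the remainder in Theorem~\ref{thm:main} cannot be lowered. The following is proved
in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Consider two unit-variance Gaussian arms and no offline data. For each $\delta$, let
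$\tau'_\delta$ be the stopping time of any $\delta$-correct algorithm. For almost every
$s\in(0,1]$, at the instance $\mu=(s,-s)$,
\[
\limsup_{\delta\to0}\frac{\E[\tau'_\delta]-\OPT_\delta}{\log\log(1/\delta)}\ge\frac1{2s^2}.
\]
\end{theorem}

\section{Discussion}

Corollary~\ref{cor} gives $\E[\tau_\delta]\le\E[T^*(N^o)]+C\sqrt L$ with no condition on the
log. This strengthens the guarantee of \cite{AJSS} against the same convex program. At critical
$y$ no algorithm can improve the order $\sqrt L$, which is why a finer result needs the
benchmark $\Lambda_\delta$.

Our results concern the dependence on $\delta$ and on the log. We have not tracked how $C$
depends on $K$ and the gaps, and we have not found the best coefficient of $\log L$. The cap
$\bar n$ keeps $\tau_1$ out of the bounds and costs little for small $\delta$, but for moderate
$\delta$ and small gaps it may discard useful data.

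\appendix

\section{Properties of SPEF}\label{app:spef}

Fix a compact box $\cU\subset\cS^K$ centred at $\mu$ on which $\nu_1-\nu_a\ge c$ for all
$a\ne1$. Fix a compact interval $I\subset\cS$ with $\cU\subseteq I^K$. We write $f\asymp g$ for
$cg\le f\le Cg$. Since $\partial_x\KL(u,x)=(x-u)/v(x)$ and $\theta'=1/v$, for $u,x\in I$ we have
\begin{equation}\label{eq:quad}
\KL(u,x)=(x-u)^2\int_0^1\frac{s\,ds}{v(u+s(x-u))}\asymp(x-u)^2\asymp(\theta(x)-\theta(u))^2 .
\end{equation}

\begin{lemma}\label{lem:geom}
Let $\omega=m_a/(m_1+m_a)$. Uniformly in $m\in(0,\infty)^K$ and $\nu\in\cU$:
\begin{enumerate}
\item[(a)] $\KL(\nu_1,x_a)\asymp\omega^2$, $\KL(\nu_a,x_a)\asymp(1-\omega)^2$,
$S_a\asymp\min(m_1,m_a)$ and $R_a\asymp(m_a/m_1)^2$.
\item[(b)] $\log S_a$ and $\log R_a$ are $C$-Lipschitz in $(\nu_1,\nu_a)$.
\item[(c)] $\partial\log S_a/\partial\log m_1\asymp\omega$ and
$\partial\log S_a/\partial\log m_a\asymp1-\omega$. These two derivatives sum to $1$.
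\item[(d)] $\log R_a$ depends on $m$ only through $\log(m_a/m_1)$, with derivative in $[c,C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=\nu_1-\nu_a$, so that $x_a=\nu_1-\omega\Delta$. By \eqref{eq:quad},
$\KL(\nu_1,x_a)=\omega^2\phi_1$ and $\KL(\nu_a,x_a)=(1-\omega)^2\phi_2$, where $\phi_1,\phi_2$
are smooth and positive on the compact set $[0,1]\times\cU$. Thus
\[
S_a=\frac{m_1m_a}{m_1+m_a}\big(\omega\phi_1+(1-\omega)\phi_2\big),\qquad
R_a=\Big(\frac{m_a}{m_1}\Big)^2\frac{\phi_1}{\phi_2},
\]
which gives (a) and (b). As $x_a$ is a minimizer, $\partial S_a/\partial m_1=\KL(\nu_1,x_a)$ and
$\partial S_a/\partial m_a=\KL(\nu_a,x_a)$, which gives (c). Finally,
$dx_a/d\log(m_a/m_1)=-\Delta\omega(1-\omega)$, so the derivative in (d) equals
$\frac{\Delta^2}{v(x_a)}\big(\frac{1-\omega}{\phi_1}+\frac\omega{\phi_2}\big)$.
\end{proof}

In particular $\max(p_a,q_a)\ge c$, and $p_a,q_a,\alpha_a,\gamma_a\in(0,C]$.

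Next we show that the conditions \eqref{eq:kkt} are stable. For $\varepsilon\in[0,1]$, call
$m\ge n$ \emph{$\varepsilon$-balanced} if, with $P=\{a\ne1:m_a>n_a\}$, the following hold.
\begin{enumerate}
\item[(B1)] $S_a(m)\ge Le^{-\varepsilon}$ for all $a\ne1$.
\item[(B2)] $S_a(m)\le Le^{\varepsilon}$ for $a\in P$, and
$\sum_{a\in P}R_a(m)\le e^\varepsilon$.
\item[(B3)] If $m_1>n_1$, there is a set $Q$ with $S_a(m)\le Le^\varepsilon$ for $a\in Q$ and
$\sum_{a\in Q}R_a(m)\ge e^{-\varepsilon}$.
\end{enumerate}
By \eqref{eq:kkt}, $m^*$ is $0$-balanced.

\begin{lemma}\label{lem:stab}
If $m$ is $\varepsilon$-balanced, then $m_b\ge cL$ for all $b$, and $m_b\le CL$ whenever
$m_b>n_b$. If $m'$ is also $\varepsilon$-balanced, then $|\log(m_b/m'_b)|\le C\varepsilon$ and
$|m_b-m_b'|\le C\varepsilon L$ for all $b$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:geom} throughout. The lower bound follows from (B1). If $a\in P$, then
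$R_a(m)\le e$, so $m_a\le Cm_1$ and $m_a\le CS_a(m)\le CL$. If $m_1>n_1$, some $a\in Q$ has
$R_a(m)\ge1/(eK)$, so $m_1\le Cm_a$ and $m_1\le CS_a(m)\le CL$.

Let $z=\log(m_1/m_1')$ and suppose $z>0$. Then $n_1<m_1\le CL$. Let $Q$ be the set in (B3) for
$m$. If some $a\in Q$ has $m_a\ge m'_a$, then (c) gives
$2\varepsilon\ge\log(S_a(m)/S_a(m'))\ge cz$. Otherwise $m'_a>m_a\ge n_a$ for all $a\in Q$, and
(d) together with (B2) for $m'$ gives
\[
e^{-\varepsilon}\le\sum_{a\in Q}R_a(m)\le e^{-cz}\sum_{a\in Q}R_a(m')\le e^{\varepsilon-cz}.
\]
In both cases $z\le C\varepsilon$. By symmetry $|z|\le C\varepsilon$.

If $m_a>m_a'$ for some $a\ne1$, then $a\in P$, and (c) gives
$2\varepsilon\ge\log(S_a(m)/S_a(m'))\ge c\log(m_a/m'_a)-|z|$. The case $m_a<m'_a$ is symmetric.
The last claim follows because two coordinates that differ are both at most $CL$.
\end{proof}

In particular $T^*(n)\le CL$.

We realize the retained samples of each arm as an infinite i.i.d.\ sequence, and draw the
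discarded offline samples from separate independent sequences. Given the log, the unread parts
$(X_{b,n_b+j})_{j\ge1}$ are again independent i.i.d.\ sequences. Put
$W_b(k)=\sum_{j\le k}(X_{b,j}-\mu_b)$ and $\hat\mu_{b,k}=\mu_b+W_b(k)/k$. Then
\begin{equation}\label{eq:U}
U_b(k,x)=k\KL(\mu_b,x)+(\theta(\mu_b)-\theta(x))W_b(k).
\end{equation}
Write $\ell_a(m,x)=U_1(m_1,x)+U_a(m_a,x)$. Let $G$ be the event that
\[
|W_b(k)-W_b(j)|\le C_0\big(\sqrt{(k-j)h}+h\big)\qquad
\text{for all $b$ and all }0\le j\le k\le2\bar n .
\]
The rewards are sub-exponential. By Bernstein's inequality and a union bound over $O(L^4)$
triples, we can fix $C_0$ so that $\PP(G^c)\le L^{-10}$.

\begin{lemma}\label{lem:G}
The following hold on $G$, for all arms $b$, all $x\in I$ and all counts up to $2\bar n$.
\begin{enumerate}
\item[(G1)] $|\hat\mu_{b,j}-\mu_b|\le C\sqrt{h/j}$ for $j\ge\sqrt L$.
\item[(G2)] For each $\eta>0$ there are $C_\eta$ and $L_\eta$ such that, for $L\ge L_\eta$ and
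$k\ge j\ge\sqrt L$,
\[
|\hat\mu_{b,k}-\hat\mu_{b,j}|\le\eta\log(k/j)+C_\eta h/j .
\]
\item[(G3)] For $j\le k$ and $J=(k-j)\KL(\mu_b,x)$,
\[
|U_b(k,x)-U_b(j,x)-J|\le C\sqrt{Jh}+Ch\le J/2+Ch .
\]
\item[(G4)] $\ell_a(m,x)\ge S_a(m)/2-Ch$.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1) holds because $h\le\sqrt L\le j$. For (G2), write
\[
\hat\mu_{b,k}-\hat\mu_{b,j}=\frac{W_b(k)-W_b(j)}k-\frac{k-j}k(\hat\mu_{b,j}-\mu_b).
\]
Now use $C_0\sqrt{(k-j)h}\le\eta(k-j)/2+C_\eta h$, then (G1) and $(k-j)/k\le\log(k/j)$. (G3)
follows from \eqref{eq:quad} and \eqref{eq:U}. It implies (G4), since $S_a$ is a minimum over
$x$.
\end{proof}

\section{Supporting results and proofs for Section \ref{sec:setup}}

\subsection{Proof of the lower bound}\label{app:lb}

Put $\wt W_b(k)=W_b(n_b+k)-W_b(n_b)$ and $V_a(k)=q_ak-\gamma_a\wt W_a(k)$. By \eqref{eq:U},
\begin{equation}\label{eq:DV}
D_a(u)=D_a(0)-p_au-\alpha_a\wt W_1(u),\qquad
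\ell_a(n+N,x_a^*)=L-D_a(N_1)+V_a(N_a).
\end{equation}
Let $\chi_a=\min(1/q_a,2/p_a)$, so that $\chi_a\le C$. For integers $u\ge0$ and integer vectors
$N\ge0$, define
\begin{align*}
\wt D_a(u)&=D_a(0)^+-p_a(u\wedge\sigma_a)-\alpha_a\wt W_1(u\wedge\sigma_a),\\
\Phi(u)&=u+\sum\nolimits_{a\ne1}\chi_a\big[D_a(0)^+-p_a(u\wedge\sigma_a)\big],\\
M(N)&=\sum\nolimits_{a\ne1}\chi_a
\big[\alpha_a\wt W_1(N_1\wedge\sigma_a)-\gamma_a\wt W_a(N_a)\big].
\end{align*}
Thus $\wt D_a(u)=D_a(u\wedge\sigma_a)$ if $\sigma_a>0$, and $\wt D_a\equiv0$ otherwise.
Substitution gives the identity on which both of our bounds rest:
\begin{equation}\label{eq:key}
\sum_bN_b+M(N)=\Phi(N_1)+\sum_{a\ne1}e_a(N),\qquad
e_a(N)=(1-\chi_aq_a)N_a+\chi_a\big[V_a(N_a)-\wt D_a(N_1)\big].
\end{equation}
The increments
\begin{equation}\label{eq:slope}
\Phi'(u):=\Phi(u+1)-\Phi(u)=1-\sum\nolimits_{a\in B(u)}\min(r_a,2)
\end{equation}
are nondecreasing, and are nonnegative exactly when $u\ge\sigma$. So $\Phi$ is convex and
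$\sigma$ minimizes it.

The penalty $M$ has mean zero under any algorithm. Indeed, each pull changes $M(N(t))$ by the
centred new reward times a coefficient that is bounded by $C$ and determined by the past. So
for a stopping time $\tau$, the variable $M_\tau:=M(N(\tau\wedge\bar n))$ satisfies
\begin{equation}\label{eq:mart}
\E[M_\tau]=0,\qquad \|M_\tau\|_2\le C\sqrt{\bar n}\le CL .
\end{equation}

\begin{lemma}\label{lem:basic}
\textup{(a)} For large $L$, on $G$, we have $D_a(0)\le L+Ch$ and $\sigma\le CL$. Moreover, for
$0\le u\le u'\le\bar n$,
\begin{equation}\label{eq:drift}
D_a(u')\le D_a(u)-\tfrac12p_a(u'-u)+Ch,\qquad V_a(u)\ge-Ch,\qquad
|\wt D_a(u)-D_a(u)^+|\le Ch .
\end{equation}
\textup{(b)} For all $\delta\le1/20$, the variables $\sigma$, $Y$ and $\Phi(\sigma)$ have norm
$\|\cdot\|_2\le CL$, and $|\E\Phi(\sigma)-\Lambda_\delta|\le Ch$.
\end{lemma}

\begin{proof}
Call an arm \emph{heavy} if $r_a\ge1/K$. A heavy arm has $p_a\ge c$. The time $\sigma$ is at
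most the largest $\sigma_a$ over heavy arms, and it is $0$ if there are none.

(a) The bound on $D_a(0)$ follows from (G4), and the first two inequalities in \eqref{eq:drift}
from (G3). Together they give $\sigma_a\le CL$ for heavy arms. If $u<\sigma_a$, then
$\wt D_a(u)=D_a(u)>0$. If $u\ge\sigma_a$, then $D_a(u)\le Ch$ by the first inequality. In that
case also $\wt D_a(u)\in[-Ch,0]$, because one step of $D_a$ has size at most $Ch$ on $G$.

(b) Doob's inequality for $\max_{j\le\bar n}|W_b(j)|$ gives $\|D_a(0)^+\|_2\le CL$. Let $a$ be
heavy and $u\ge2D_a(0)^+/p_a$. The event $\sigma_a>u$ forces
$\alpha_a\wt W_1(u)<-p_au/2$, which has probability at most $e^{-cu}$ given the log. Hence
$\|\sigma\|_2\le CL$, and so $\|\Phi(\sigma)\|_2\le CL$.

By Wald's identities, given the log, $\wt W_1(\sigma\wedge\sigma_a)$ has mean zero, and its
unconditional second moment is at most $C\E\sigma$. So $\|\wt D_a(\sigma)\|_2\le CL$, and
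$Y'=\sigma+\sum_{a\ne1}\chi_a\wt D_a(\sigma)$ has mean $\E\Phi(\sigma)$. Arms in $B(\sigma)$
have $r_a\le1$, so $Y=\sigma+\sum_{a\in B(\sigma)}\chi_a\wt D_a(\sigma)$. Thus
$\|Y\|_2,\|Y'\|_2\le CL$. For large $L$ we have $|Y-Y'|\le Ch$ on $G$, and Cauchy--Schwarz
bounds the contribution of $G^c$ by $CL^{-4}$. For bounded $L$ the last claim follows from the
norm bounds.
\end{proof}

Since $0\le\Lambda_\delta\le CL$ and $h\ge1$, Theorems \ref{thm:lb} and \ref{thm:eval} need
proof only for large $L$.

\begin{lemma}\label{lem:nec}
Let $L$ be large and let $\tau$ be the stopping time of a $\delta$-correct algorithm. There is
an event $G'\subseteq G$ with $\PP(G')\ge1-CL^{-2}$ such that, on $G'\cap\{\tau\le\bar n\}$,
\[
\ell_a(n+N(\tau),x)\ge L-Ch\qquad\text{for all }a\ne1\text{ and all }x\in[\mu_a,\mu_1].
\]
\end{lemma}

\begin{proof}
Let $F$ be the event that $\tau\le\bar n$ and the answer is $1$. Fix $a$ and $x$, and let $\nu$
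be $\mu$ with both $\mu_1$ and $\mu_a$ replaced by $x$. Then $\nu$ is a limit of instances with
a unique best arm other than $1$. The event $F$ depends on boundedly many samples, so its
probability is continuous in the instance. Therefore $\PP_\nu(F)\le\delta$. Let
$\ell^{\rm all}_a(x)$ be the log-likelihood ratio of $\mu$ to $\nu$ for all data seen up to
$\tau$, including discarded samples. Then
\[
\PP_\mu\big(F,\ \ell_a^{\rm all}(x)<L-4h\big)\le e^{L-4h}\PP_\nu(F)\le L^{-4}.
\]
For each $a$ take $\lceil L^2\rceil+1$ equally spaced points $x$ in $[\mu_a,\mu_1]$, including
the endpoints. Obtain $G'$ from $G$ by removing the corresponding events and the event of a
wrong answer. Then $\PP(G')\ge1-CL^{-2}$.

Work on $G'\cap\{\tau\le\bar n\}$ and let $m=n+N(\tau)$. If $\min(m_1,m_a)\ge C_1L$ for a
large constant $C_1$, the claim follows from (G4). So assume $\min(m_1,m_a)<C_1L<\bar n$. Then
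at most one of the two arms has discarded samples. By \eqref{eq:U},
$|\partial_xU_b(k,x)|\le C(k+h)$ on $G$.

If neither arm has discarded samples, then $\ell_a(m,\cdot)=\ell_a^{\rm all}$. This function is
$CL^2$-Lipschitz, so the bound extends from the grid to all $x$.

If arm $a$ has discarded samples, then $m_a\ge L^2$ and $m_1<C_1L$. At $x=\mu_a$ the samples of
arm $a$ contribute nothing, so $\ell_a(m,\mu_a)=\ell_a^{\rm all}(\mu_a)\ge L-4h$. By (G3),
\[
\ell_a(m,x)-\ell_a(m,\mu_a)\ge-CL(x-\mu_a)+cL^2(x-\mu_a)^2-Ch\ge-Ch .
\]
If arm $1$ has discarded samples, argue in the same way from the endpoint $\mu_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
We claim that on $G'$,
\begin{equation}\label{eq:path}
\tau\wedge\bar n+M_\tau\ge\Phi(\sigma)-Ch .
\end{equation}
If $\tau>\bar n$, the left side is at least $\bar n-C\sqrt{\bar nh}$, while
$\Phi(\sigma)\le\Phi(0)\le CL$. If $\tau\le\bar n$, put $N=N(\tau)$. Lemma~\ref{lem:nec} at
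$x=x_a^*$ and \eqref{eq:DV} give $V_a(N_a)\ge D_a(N_1)-Ch$. With \eqref{eq:drift} this yields
\[
V_a(N_a)\ge D_a(N_1)^+-Ch\ge\wt D_a(N_1)-Ch .
\]
As $\chi_aq_a\le1$, we get $e_a(N)\ge-Ch$, and \eqref{eq:path} follows from \eqref{eq:key}.

Now take expectations. By \eqref{eq:mart}, Lemma~\ref{lem:basic}(b) and Cauchy--Schwarz,
\[
\E[\tau]\ge\E\big[(\Phi(\sigma)-M_\tau)\mathbf 1_{G'}\big]-Ch
\ge\E\Phi(\sigma)-CL\sqrt{1-\PP(G')}-Ch\ge\Lambda_\delta-Ch .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:eval}}\label{app:eval}

\noindent{\bf Reduction to a linear program.}
For $z=(z_a)_{a\ne1}$, let $\Psi(z)$ be the least value of $\sum_bN_b$ over real $N\ge0$ with
$p_aN_1+q_aN_a\ge z_a$ for all $a\ne1$. Eliminating the $N_a$, or dualizing, gives
\begin{equation}\label{eq:Psi}
\Psi(z)=\min_{u\ge0}\Big[u+\sum_{a\ne1}\frac{(z_a-p_au)^+}{q_a}\Big]
=\max\Big\{\langle\lambda,z\rangle:\ \lambda\ge0,\ q_a\lambda_a\le1,\
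\sum_ap_a\lambda_a\le1\Big\}.
\end{equation}
Feasible $\lambda$ have entries at most $C$, so $\Psi$ is $C$-Lipschitz. It depends only on the
positive parts $z_a^+$.

Let $d_a=L-p_an_1-q_an_a$. Then $d_a-p_aN_1^*=L-S_a(m^*)+q_aN_a^*$. This equals $q_aN_a^*$ on
$A$ and is negative off $A$. For $z=d$, the bracket in \eqref{eq:Psi} therefore has right slope
$1-\sum_{A_1}r_a$ and left slope $1-\sum_Ar_a$ at $u=N_1^*$. By \eqref{eq:kkt}, $N_1^*$ is a
minimizer and $\Psi(d)=T^*(n)$.

Let $\Xi_a=\alpha_aW_1(n_1+\sigma)-\gamma_aW_a(n_a)$, so that
$d_a-\Xi_a=p_a\sigma+D_a(\sigma)$. Define
\[
d'_a=p_a\sigma+\begin{cases}
D_a(\sigma)&\text{if }a\in B(\sigma),\\
0&\text{if }\sigma_a=\sigma>0,\\
\min(D_a(\sigma),0)&\text{otherwise.}
\end{cases}
\]
On $G$ we have $|d'_a-(d_a-\Xi_a)|\le Ch$, by \eqref{eq:drift} and the bound on one step of
$D_a$. For $z=d'$, the right slope at $u=\sigma$ is $1-\sum_{B(\sigma)}r_a\ge0$. If $\sigma>0$,
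the left slope is at most $1-\sum_{B(\sigma-1)}r_a<0$. So $\sigma$ is a minimizer and
$\Psi(d')=Y$. Hence
\begin{equation}\label{eq:YPsi}
|Y-\Psi(d-\Xi)|\le Ch\qquad\text{on }G .
\end{equation}

\noindent{\bf Part (a).}
We have $d_a\le CL-S_a(m^*)$. On $G$, (G3) gives $|\Xi_a|\le S_a(m^*)/2+CL$. So if
$S_a(m^*)\ge C_1L$ with $C_1$ large, both $d_a$ and $d_a-\Xi_a$ are negative, and coordinate
$a$ does not affect $\Psi$.

For any other arm, $\min(m_1^*,m_a^*)\le CL$. Then Lemma~\ref{lem:geom}(a) and \eqref{eq:quad}
give $\alpha_a\le CL/m_1^*$ and $\gamma_a\le CL/m_a^*$. Also $L+n_a\le Cm_a^*$ and, on $G$,
$L+n_1+\sigma\le Cm_1^*$. Thus $|\Xi_a|\le C(H_1+H_a)$, where
$H_b=\sup_k\frac L{L+k}|W_b(k)|$. By Doob's inequality,
\[
\E H_b\le\sum_{j\ge0}2^{1-j}\,\E\max_{k\le2^jL}|W_b(k)|\le C\sqrt L .
\]
Using \eqref{eq:YPsi} on $G$ and Lemma~\ref{lem:basic}(b) off $G$, we get
$\E|Y-T^*(n)|\le C\sqrt L$.

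It remains to remove the cap. Clearly $T^*(N^o)\le T^*(n)$. Let $N^o+N$ solve {\bf P1} for the
vector $N^o$, and put $m=n+N$. We claim that $S_a(m)\ge L-C$. This is clear if neither arm $1$
nor arm $a$ is capped, or if $\min(m_1,m_a)\ge C_1L$. Otherwise exactly one is capped. Say it is
$a$, the other case being symmetric. Then $m_a\ge L^2$ and $m_1<C_1L$, so
$x_a(m)-\mu_a\le C/L$ and
\[
S_a(m)\ge m_1\KL(\mu_1,\mu_a)-C\ge S_a(N^o+N)-C\ge L-C .
\]
Since $p_am_1+q_am_a\ge S_a(m)$, we get $p_aN_1+q_aN_a\ge d_a-C$ for all $a\ne1$. Hence
$T^*(N^o)\ge\Psi(d)-C=T^*(n)-C$, which proves (a).

\medskip\noindent{\bf Part (b).}
Constants may now depend on $y$. For large $L$, $n=N^o$. Consider the vector with coordinates
$Lm^y_b$ where $m^y_b>y_b$, and $n_b$ elsewhere. It is within $O(1)$ of $Lm^y$, so it is
$O(1/L)$-balanced for $n$. Lemma~\ref{lem:stab} gives $m^*=Lm^y+O(1)$. Thus
$p_a,q_a,\alpha_a,\gamma_a$ are within $O(1/L)$ of their positive limits.

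Let $\Psi^y$ be \eqref{eq:Psi} with coefficients $p^y,q^y$, and let
$d^y_a=1-p_a^yy_1-q_a^yy_a$. Then $\Psi=(1+O(1/L))\Psi^y$ and $d=Ld^y+O(1)$. As above,
$m^y-y$ solves the linear program $\Psi^y(d^y)$, with value $t^*(y)$. By complementary
slackness its dual solutions form $\cD(y)$.

On $G$ we have $|\Xi_a|\le C\sqrt{Lh}$. A dual vertex outside $\cD(y)$ loses at least $cL$ at
$z=Ld^y$, so for large $L$ it is not optimal at $z=Ld^y-\Xi$. Therefore, on $G$,
\[
Y=t^*(y)L+\max_{\lambda\in\cD(y)}\langle\lambda,-\Xi\rangle+O(h).
\]
Since $n$ is deterministic, Wald's identities give $\E\Xi_a=0$ and $\|\Xi_a\|_2\le C\sqrt L$.
The event $G^c$ is again negligible, so
\begin{equation}\label{eq:exp}
\Lambda_\delta=t^*(y)L+\E\max_{\lambda\in\cD(y)}\langle\lambda,-\Xi\rangle+O(h).
\end{equation}
If $\cD(y)$ is a single point, the middle term vanishes.

Suppose $y$ is critical. Then the minimizer $u=m_1^y-y_1$ in $\Psi^y(d^y)$ is unique. If it
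were not, some minimizer $u>0$ would have $d^y_a\ne p_a^yu$ for all $a$, and complementary
slackness would determine every $\lambda_a$. On $G$, the number $\sigma/L\le C$ minimizes the
bracket in \eqref{eq:Psi} for $z=d'/L$, and $d'/L\to d^y$ uniformly. Hence
$(n_1+\sigma)/L\to m_1^y$ in probability. Kolmogorov's maximal inequality then gives
\[
\big(W_1(n_1+\sigma)-W_1(\lfloor Lm^y_1\rfloor)\big)/\sqrt L\to0\quad\text{in probability}.
\]
By the central limit theorem, $\Xi/\sqrt L$ converges in law to $\xi$. Its second moments are
bounded and $\xi$ is symmetric, so the middle term of \eqref{eq:exp} is
$(\kappa(y)+o(1))\sqrt L$.

Finally, two distinct points $\lambda,\lambda'$ of $\cD(y)$ differ at some $a\notin A_1^y$.
There $y_a=m^y_a>0$, so $\langle\lambda-\lambda',\xi\rangle$ has positive variance. Thus
$\kappa(y)\ge\frac12\E|\langle\lambda-\lambda',\xi\rangle|>0$. \qed

\section{$\delta$-correctness of the algorithm}\label{app:correct}

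\begin{proof}[Proof of Theorem \ref{thm:correct}]
An answer $i\ne1$ requires arm $1$ to be deleted from $\cC_i$ at some time $t$. Let $j=m_i(t)$
and $k=m_1(t)$. Then $\hat\mu_{i,j}>\hat\mu_{1,k}$, and $w:=\max(j,k,2\bar n)\le w_t$. Bound
the minimum defining $Z_{i,1}(t)$ by its value at the point of $[\hat\mu_{1,k},\hat\mu_{i,j}]$
nearest to $\mu_1$. Since $\mu_i<\mu_1$, this gives
\[
\beta(w)\le j\KL(\hat\mu_{i,j},\mu_i)\mathbf 1\{\hat\mu_{i,j}>\mu_i\}
+k\KL(\hat\mu_{1,k},\mu_1)\mathbf 1\{\hat\mu_{1,k}<\mu_1\}.
\]
For fixed $i,j,k$ the two terms are independent. By Chernoff's bound, each is stochastically
dominated by a standard exponential variable. So the inequality has probability at most
$(1+\beta(w))e^{-\beta(w)}\le\delta/(Kw^3)$. Here we used $w\ge2\bar n\ge28$, which gives
$1+\beta(w)\le1+\sqrt{w/2}+4\log w\le w$. Summing over $i,j,k$ bounds the error probability by
\[
\delta\Big(\frac1{2\bar n}+\sum_{w>2\bar n}\frac2{w^2}\Big)\le\delta .
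\]

Now let $t\ge CL^4$ with $C$ large. At most $K\lceil(2t)^{1/4}\rceil<t/2$ rounds up to time $t$
are forced. So if $\tau_\delta>t$, some round $s\in[t/2,t]$ is not forced, and all counts at
time $s$ are at least $t^{1/4}$. If $\hat\mu(s)\in\cU$, then arm $1$ leads and
$Z_{1,a}(s)\ge ct^{1/4}\ge\beta(w_s)$ for all $a\ne1$, so the algorithm stops at $s$. Hence
\[
\PP(\tau_\delta>t)\le\sum_b\sum_{j\ge t^{1/4}}\PP(|\hat\mu_{b,j}-\mu_b|>c)\le Ce^{-ct^{1/4}} .
\]
This gives almost sure stopping and $\E[\tau_\delta^2]\le CL^8$.
\end{proof}

\section{Properties of the sampling rule}\label{app:rule}

In this appendix $L$ is large and $G$ holds, so every argument is deterministic. Write
$\tau=\tau_\delta$ and $\epsilon=\sqrt{h/L}$.

For $t\le\bar n$ we have $w_t=2\bar n$, and the threshold is a constant
$\beta\in[L,L+Ch]$. The forced rounds in this period are the first $t_0\le C\sqrt L$ rounds.
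After them all counts are at least $\sqrt L$. By (G1), $\hat\mu(t)\in\cU$ and arm $1$ leads.
For $t\ge t_0$ and every $a\ne1$, deleted or not, write
\[
Z_a(t)=S_a(m(t),\hat\mu(t)),\qquad \hat R_a(t)=R_a(m(t),\hat\mu(t)).
\]
Let $\cC(t)$ be the list $\cC_1$ after step 2 at time $t$. It shrinks with $t$, and
$Z_a(t)<\beta$ for $a\in\cC(t)$. Lemma~\ref{lem:geom} gives three facts.

\begin{enumerate}
\item[(F1)] If $a\ne1$ is pulled at time $t\ge t_0$, then $\hat R_a(t)\le1$. So
$m_a(t)\le Cm_1(t)$ and $m_a(t)\le CZ_a(t)\le CL$. If arm $1$ is pulled, some $a\in\cC(t)$ has
$\hat R_a(t)\ge1/K$, so $m_1(t)\le CZ_a(t)\le CL$. Hence $\tau\le CL<\bar n$.
\item[(F2)] Each $a\ne1$ is deleted at some time $t_a\le\tau$, where $Z_a(t_a)\ge\beta$. So
$m_1(t_a),m_a(t_a)\ge cL$. In particular, an arm pulled in a forced round is pulled again at or
after $t_0$.
\item[(F3)] Whenever $m_1(t),m_a(t)\ge cL$, (G1) gives $Z_a(t)=S_a(m(t))e^{O(\epsilon)}$ and
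$\hat R_a(t)=R_a(m(t))e^{O(\epsilon)}$.
\end{enumerate}

The next lemma is the key property of the rule. Later pulls of the leader never make the
earlier pulls of a rival redundant, beyond an amount $O(h)$.

\begin{lemma}\label{lem:last}
If $a\ne1$ is pulled for the last time at $s\ge t_0$, then $|Z_a(t)-Z_a(s)|\le Ch$ for all
$t\in[s,\tau]$.
\end{lemma}

\begin{proof}
Let $\rho=h/Z_a(s)$, so that $\rho\le Ch/\sqrt L$. Let $z_b(t)=\log(m_b(t)/m_b(s))$. Arm $a$
has the least statistic in $\cC(s)$, so $m_b(s)\ge cZ_a(s)$ for every $b\in\cC(s)\cup\{1\}$.
For these arms one pull changes $z_b$ by at most $C\rho$. By (G2), with $\eta\in(0,1]$ to be
chosen,
\begin{equation}\label{eq:noise}
|\hat\mu_b(t)-\hat\mu_b(s)|\le\eta z_b(t)+C_\eta\rho .
\end{equation}
Note that $z_a(t)\le C\rho$ throughout. It suffices to prove $z_1(\tau)\le C\rho$. Indeed,
\eqref{eq:noise} and Lemma~\ref{lem:geom}(b,c) then give $|\log(Z_a(t)/Z_a(s))|\le C\rho$,
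which is the claim.

We may assume that arm $1$ is pulled after $s$. Let $t$ be the last such time. Then
\[
\sum_{b\in\cC(t)}\hat R_b(t)>1\ge\sum_{b\in\cC(s)}\hat R_b(s),
\]
so some $b\in\cC(t)$ has $\hat R_b(t)>\hat R_b(s)$. Put $z=\max(z_1(t),z_b(t))$ and
$\zeta=\eta z+(1+C_\eta)\rho$. In the rest of the proof, the constants in $O(\zeta)$ do not
depend on $\eta$. During $[s,t]$ the empirical means of arms $1$, $a$ and $b$ stay within
$O(\zeta)$ of their values at $s$. By Lemma~\ref{lem:geom}(b,d), the increase of $\hat R_b$
forces $z_b(t)\ge z_1(t)-O(\zeta)$. Thus
\[
z_b(t)\ge z-O(\zeta).
\]

We claim that $z=O(\zeta)$. If $b$ is not pulled strictly between $s$ and $t$, then
$z_b(t)\le C\rho$ and the claim holds. Otherwise let $t'$ be the last such pull, and put
$z'=z_1(t')\le z$. We have $z_b(t')\ge z-O(\zeta)$. We compare the growth of $Z_b$ with that of
$Z_a$.

To pass from $(m_1(s),m_b(s))$ to $(m_1(t'),m_b(t'))$, first multiply both counts by $e^{z'}$.
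This adds $z'$ to $\log S_b$. Then change $\log m_b$ by $z_b(t')-z'$. If this change is
nonnegative, then $m_b/m_1\le m_b(t')/m_1(t')\le C$ along the way, by (F1). So $\log S_b$ gains
at least $c(z_b(t')-z')$. If the change is negative, then its size and $z-z'$ are both
$O(\zeta)$. In either case, allowing for the change in the means,
\begin{equation}\label{eq:grow}
\log\frac{Z_b(t')}{Z_b(s)}\ge z'+c(z-z')-O(\zeta).
\end{equation}

Let $t''=\min(t',t_a)$, which exceeds $s$. We have $Z_b(t')\le Z_a(t'')$. If $t_a>t'$, this is
because $b$ was chosen at $t'$ while $a\in\cC(t')$. Otherwise it is because
$Z_b(t')<\beta\le Z_a(t_a)$. By (F1), $m_a/m_1\le C$ from time $s$ onwards, so
$\partial\log S_a/\partial\log m_1\le1-c$ there. Hence
\begin{equation}\label{eq:slow}
\log\frac{Z_a(t'')}{Z_a(s)}\le(1-c)z'+O(\zeta).
\end{equation}
Since $Z_a(s)\le Z_b(s)$, the left side of \eqref{eq:grow} is at most that of \eqref{eq:slow}.
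Taking the same $c$ in both, we get $cz\le O(\zeta)$, which proves the claim.

Now fix $\eta$ small enough to absorb the term $\eta z$ in $z=O(\zeta)$. This gives
$z\le C\rho$, and $z_1(\tau)=z_1(t+1)\le C\rho$.
\end{proof}

Let $N=N(\tau)$, $m=m(\tau)$ and $P=\{a\ne1:N_a>0\}$. If $N_1>0$, let $Q=\cC(t)$, where $t$ is
the time of the last pull of arm $1$. Otherwise let $Q=\emptyset$.

\begin{lemma}\label{lem:term}
The terminal state satisfies the following.
\begin{enumerate}
\item[(i)] $|N_b-N_b^*|\le C\sqrt{Lh}$ for all $b$.
\item[(ii)] $\sum_{a\in P}r_a\le1+C\epsilon$. If $N_1>0$, then
$\sum_{a\in Q}r_a\ge1-C\epsilon$.
\item[(iii)] $V_a(N_a)\le D_a(N_1)+Ch$ for $a\in P\cup Q$.
\item[(iv)] $D_a(N_1)\le Ch$ for $a\notin P\cup\{1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{eq:tight}
Z_a(\tau)\le L+Ch\qquad\text{for }a\in P\cup Q .
\end{equation}
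For $a\in P$ this follows from Lemma~\ref{lem:last}, since $Z_a<\beta$ when $a$ is pulled. For
$a\in Q\setminus P$, we have $Z_a<\beta$ just before the last pull of arm $1$. That pull changes
$\log Z_a$ by $O(h/L)$, by (F2) and (G2), and $Z_a$ does not change afterwards.

We next show that $m$ is $C\epsilon$-balanced. Condition (B1) follows from (F2), (F3) and the
monotonicity of $S_a$ in the counts. The upper bounds on $S_a$ in (B2) and (B3) follow from
\eqref{eq:tight} and (F3). The two sums remain.

For (B2), suppose $P\ne\emptyset$. Let $a\in P$ be the arm whose last pull comes first, at time
$s$. Then $P\subseteq\cC(s)$, so $\sum_{b\in P}\hat R_b(s)\le1$. Lemma~\ref{lem:last} gives
$Z_a(s)\ge Z_a(t_a)-Ch\ge L-Ch$. By the choice of $a$ at time $s$, $Z_b(s)\ge L-Ch$ for all
$b\in P$. So $m_1(s),m_b(s)\ge cL$, and (F3) and \eqref{eq:tight} give
$S_b(m)\le S_b(m(s))e^{C\epsilon}$. Since $m\ge m(s)$ and $m_b\le CL$,
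Lemma~\ref{lem:geom}(c) yields $m_b\le m_b(s)e^{C\epsilon}$. By Lemma~\ref{lem:geom}(d) and
(F3), $R_b(m)\le\hat R_b(s)e^{C\epsilon}$. Summing over $P$ proves (B2).

For (B3), let $t$ be the last pull of arm $1$, so that $m_1(t)=m_1-1\ge cL$. For $a\in Q$ put
$z=\log(m_a/m_a(t))\ge0$. By Lemma~\ref{lem:geom}(b,d) and (G1),
\[
\log\frac{R_a(m)}{\hat R_a(t)}\ge cz-C\epsilon-C\sqrt{h/m_a(t)} .
\]
If $z\le1$, then $m_a(t)\ge cL$ and the last term is $O(\epsilon)$. If $z>1$, the right side is
positive for large $L$, since $m_a(t)\ge\sqrt L$. So
$R_a(m)\ge\hat R_a(t)e^{-C\epsilon}$ in both cases. As $\sum_{a\in Q}\hat R_a(t)>1$, this
proves (B3).

Lemma~\ref{lem:stab}, applied to $m$ and $m^*$, now gives (i). It also gives
$R_a(m)=r_ae^{O(\epsilon)}$, and hence (ii).

For the last two claims, let $\hat x=x_a(m(t),\hat\mu(t))$. In an exponential family,
$U_b(k,x)=k[\KL(\hat\mu_{b,k},x)-\KL(\hat\mu_{b,k},\mu_b)]$. Consequently
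\begin{equation}\label{eq:glr}
\ell_a(m(t),x)=Z_a(t)+(m_1(t)+m_a(t))\KL(\hat x,x)
-\sum_{b\in\{1,a\}}m_b(t)\KL(\hat\mu_b(t),\mu_b),
\end{equation}
because the two sides agree at $x=\hat x$ and have the same derivative in $x$. The last sum is
$O(h)$ by (G1). At $t=\tau$, the definition of $x_a^*$ gives
\[
(m_1+m_a)(\hat x-x_a^*)=\sum_{b\in\{1,a\}}\big[W_b(m_b)+(m_b-m_b^*)(\mu_b-x_a^*)\big]
=O\big(\sqrt{(m_1+m_a)h}\big),
\]
by (i) and $m_1+m_a\ge cL$. So for $x=x_a^*$ the middle term of \eqref{eq:glr} is also $O(h)$.
By \eqref{eq:tight}, $\ell_a(m,x_a^*)\le L+Ch$ for $a\in P\cup Q$. In view of \eqref{eq:DV},
this is (iii).

For $a\notin P$, use \eqref{eq:glr} at $t=t_a$ and drop the nonnegative middle term. This gives
$\ell_a(m(t_a),x_a^*)\ge L-Ch$, that is, $D_a(N_1(t_a))\le Ch$. Now (iv) follows from
\eqref{eq:drift}.
\end{proof}

\section{Expected sample complexity of the algorithm}\label{app:main}

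We keep the notation of Appendix~\ref{app:rule}. The count $N_1$ may miss a minimizer of $\Phi$
by about $\sqrt{Lh}$. Over all but $O(h)$ of that distance, however, $\Phi$ falls by at most
$O(\sqrt{h/L})$ per step.

\begin{lemma}\label{lem:Phi}
For large $L$, on $G$, we have $\Phi(N_1)\le\Phi(\sigma)+Ch$.
\end{lemma}

\begin{proof}
Let $C_1$ be a large constant.

\textbf{Case 1: $n_1\ge C_1L$.}
Then $N_1=0$ by (F1), and $m_1^*=n_1$ by Lemma~\ref{lem:stab}. If $S_a(m^*)\ge3L$, then
$m_a^*=n_a$ by \eqref{eq:kkt}, and (G4) gives $D_a(0)<0$. Every other rival has $m_a^*\le CL$,
so $r_a\le C/C_1^2\le1/K$. Hence $\sigma=0=N_1$.

\textbf{Case 2: $n_1<C_1L$.}
Then $m_1^*\le CL$, so $p_a\ge c$ and $S_a(m^*)\le CL$ for all $a\ne1$. Let
$k=\lceil C_2h\rceil$ and $k'=\lceil C_2\sqrt{Lh}\rceil$, with $C_2$ large.

We first locate a minimizer of $\Phi$. By (G3) and Lemma~\ref{lem:term}(i), for
$0\le u\le N_1+L$,
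\[
D_a(u)=\big[L-S_a(m^*)+q_aN_a^*\big]+p_a(N_1-u)+O(\sqrt{Lh}).
\]
The bracket is nonpositive for $a\notin A_1$. Hence $B(N_1+k')\subseteq A_1$, and
$\Phi'(N_1+k')\ge0$ by \eqref{eq:kkt} and \eqref{eq:slope}. The bracket is nonnegative for
$a\in A$. So if $N_1\ge k'$, then $A\subseteq B(N_1-k')$. In that case $N_1^*>0$ by
Lemma~\ref{lem:term}(i), and therefore $\Phi'(N_1-k')\le0$. By convexity, $\Phi$ has a minimizer
$u^*$ with $|u^*-N_1|\le k'$.

Next we bound the slopes near $N_1$. By Lemma~\ref{lem:term}(iv) and \eqref{eq:drift},
$B(N_1+k)\subseteq P$. So Lemma~\ref{lem:term}(ii) gives
\[
\Phi'(u)\ge-C\epsilon\qquad\text{for }u\ge N_1+k .
\]
For $a\in Q$, Lemma~\ref{lem:term}(iii) and \eqref{eq:drift} give $D_a(N_1)\ge-Ch$, and then
$D_a(u)>0$ for all $0\le u\le N_1-k$. So $Q\subseteq B(u)$ for these $u$, and
Lemma~\ref{lem:term}(ii) gives
\[
\Phi'(u)\le C\epsilon\qquad\text{for }0\le u\le N_1-k .
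\]
Finally, $|\Phi'|\le2K$ everywhere. Summing the increments between $N_1$ and $u^*$, we obtain
\[
\Phi(N_1)-\Phi(\sigma)=\Phi(N_1)-\Phi(u^*)\le2Kk+C\epsilon k'\le Ch .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For bounded $L$ the claims follow from Theorem~\ref{thm:correct}. Let $L$ be large and work on
$G$.

If $a\in P$, then $r_a\le2$ by Lemma~\ref{lem:term}(ii), so $\chi_aq_a=1$.
Lemma~\ref{lem:term}(iii) and \eqref{eq:drift} then give $e_a(N)\le Ch$. If $a\notin P$, then
$e_a(N)=-\chi_a\wt D_a(N_1)\le Ch$ by \eqref{eq:drift}. Since $\tau<\bar n$ on $G$, the identity
\eqref{eq:key} and Lemma~\ref{lem:Phi} give
\[
\tau+M_\tau\le\Phi(\sigma)+Ch\qquad\text{on }G .
\]
By \eqref{eq:mart}, Lemma~\ref{lem:basic}(b), Theorem~\ref{thm:correct} and Cauchy--Schwarz,
\[
\E[\tau]\le\E\Phi(\sigma)+Ch
+\big(\|\tau\|_2+\|M_\tau\|_2+\|\Phi(\sigma)\|_2\big)\PP(G^c)^{1/2}
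\le\Lambda_\delta+Ch+CL^4\cdot L^{-5}.
\]
This is the first inequality. The second follows from it and Theorem~\ref{thm:lb}.
\end{proof}

\section{Sharpness of the remainder}\label{app:sharp}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Write $\PP_s$ and $\E_s$ for the instance $(s,-s)$. Constants may depend on $s$.

\textbf{An algorithm tuned to $s$.}
Sample the arms in pairs, and let $\Sigma_j$ be the sum of the first $j$ differences of rewards.
Stop and answer $1$ if $s\Sigma_j-js^2\ge\log(2/\delta)$. Otherwise stop if
$|\Sigma_j|\ge\sqrt{4j\log(4j^2/\delta)}$, and answer according to the sign of $\Sigma_j$.

The second rule ensures almost sure stopping when the means differ. By a union bound it errs
with probability at most $\delta/2$. When arm $2$ is best, $\exp(s\Sigma_j-js^2)$ is a
supermartingale, so the first rule errs with probability at most $\delta/2$. Under $\PP_s$, the
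walk $s\Sigma_j-js^2$ has Gaussian steps with mean $s^2$, and so has bounded expected
overshoot. Wald's identity gives
\begin{equation}\label{eq:tuned}
\OPT_\delta\le2L/s^2+O(1).
\end{equation}

\textbf{An arbitrary algorithm.}
Write $\tau=\tau'_\delta$, and let $F$ be the event that the algorithm stops and answers $1$.
As in Lemma~\ref{lem:nec}, $\PP_0(F,\tau\le T)\le\delta$ for each $T$, so $\PP_0(F)\le\delta$.
Change the sign of each reward from arm $2$. Under $\PP_s$ the resulting observations are
i.i.d.\ $\mathcal N(s,1)$, whatever the sampling rule; we continue the sequence after $\tau$.
Let $\bar X$ be the mean of the first $k=\lfloor L/2\rfloor$ of them, and put
\[
F_s=F\cap\{\tau\ge k\}\cap\{|\bar X-s|\le L^{-1/3}\}.
\]
Cauchy--Schwarz, applied to the likelihood ratio of $k$ observations, gives
$\PP_s(F,\tau<k)\le(\delta e^{ks^2})^{1/2}\le\delta^{1/4}$. With a Gaussian tail bound for
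$\bar X$, it follows that $\PP_s(F_s)\ge1-O(L^{-2})$.

By Fubini's theorem, $\int_0^1\PP_0(F_s)\,ds\le2\delta L^{-1/3}$. So the set of $s\in(0,1]$
with $\PP_0(F_s)>\delta L^{-1/4}$ has measure at most $2L^{-1/12}$. Take $L=2^j$. By the
Borel--Cantelli lemma, almost every $s$ has $\PP_0(F_s)\le\delta L^{-1/4}$ for all large $j$.

The change-of-measure inequality \cite[Lemma 1]{KCG} says that the expected log-likelihood
ratio at a bounded stopping time is at least the binary divergence between the two
probabilities of any event determined by that time. Apply it to $\tau\wedge T$ and
$F_s\cap\{\tau\le T\}$, and let $T\to\infty$. Each sample contributes divergence $s^2/2$, so
for such $s$ and $j$,
\[
\frac{s^2}2\,\E_s[\tau]\ge\PP_s(F_s)\log\frac1{\PP_0(F_s)}-\log2\ge L+\frac14\log L-O(1).
\]
Together with \eqref{eq:tuned}, this proves the theorem.
\end{proof}

\end{document}
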